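\documentclass{article}
\usepackage{amsmath, amssymb, times, natbib, url}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\supA{^{(1)}}
\def\supB{^{(0)}}
\def\supg{^{(g)}}

\begin{document}

\title{Sharp Bounds on the Surrogate Paradox for Longitudinal Markers with a Time-to-Event Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal marker is a perfect surrogate for a time-to-event outcome, in the sense of Prentice, when the hazard given the marker history is the same in both arms. If the marker is measured before any event can occur, a perfect surrogate with a monotone hazard is known to be safe: a treatment that improves the marker cannot increase risk. In this paper, we show that this guarantee fails when events can occur between visits, and we find its exact replacement. With $t_0$ visits, a perfect surrogate and a monotone hazard, a treatment that worsens the marker in no individual can multiply risk by as much as $(1+1/t_0)^{t_0}$, and never by more. This factor is $2$ for one visit and increases to $e$. The same factor delimits the treatment effects that can be completely ``explained'' by a marker that the treatment does not change. We also give the sharp bound, over all visit schedules, for a treatment that lowers each individual's predicted hazard by a given ratio. Finally, we consider a future trial that records the whole marker trajectory but not the outcome, with the hazard known and predicted risks bounded away from one. We obtain the identified set for the treatment effect from an optimal stopping recursion. We then construct a test that is valid in finite samples and is consistent whenever any valid test can have power above its level.
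\end{abstract}

\section{Introduction}\label{intro}

A surrogate marker is validated so that later trials can use it in place of the primary outcome. \citet{prentice1989} required that the outcome not depend on treatment once the marker is known, and the proportion of treatment effect explained (PTE) measures how nearly this holds \citep{freedman1992,wang2002}. The main danger in replacement is the surrogate paradox, in which a treatment improves the marker but harms the outcome \citep{chen2007}. For a marker measured before the outcome, there is a standard protection. If risk is monotone in the marker, the treatment shifts the marker in the favorable direction, and there is no adverse residual effect, then the treatment cannot increase risk \citep{wang2002,wu2011,vanderweele2013}. This holds whatever the unmeasured confounding between marker and outcome.

Markers such as glucose or CD4 count are measured repeatedly while events are already occurring. \citet{agniel2024} defined a nonparametric PTE for this setting by comparing the hazards in the two arms given the marker history, and they developed influence-function-based estimators for it. They expect this PTE to be zero when treatment leaves the trajectory unchanged, and they stress that the purpose of the evaluation is to replace the outcome in future studies. This raises a question that remains after all estimation problems are solved. Suppose that a trajectory passes the evaluation perfectly. What does the effect of a treatment on the trajectory then imply about its effect on the outcome?

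The literature on the paradox does not answer this question. The optimal criteria of \citet{yin2020} and the robust transformations of \citet{liu2026} concern markers that precede the outcome. \citet{santos2026} give sufficient conditions for a longitudinal marker and a longitudinal outcome, where there are no risk sets. \citet{parast2017} allow early events, but their conditions involve event status at a landmark time and so cannot be checked from the marker alone. Separately, it is well known that hazards compare selected populations \citep{hernan2010}, which complicates mediation analysis \citep{didelez2019}. It is also known that the usual formula linking hazard and survival fails for internal covariates \citep{yashin1988,kalbfleisch2002}. To our knowledge, the largest possible effect of these phenomena on a perfect surrogate has not been determined. The closest inequality that we know is the factor-two comparison for tangent sequences \citep{hitczenko1988}. There, both sequences are conditioned on one shared past, whereas here each arm is conditioned on its own risk set.

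In this paper, we determine what a perfect longitudinal surrogate guarantees. Theorem~\ref{thm:main} shows that the paradox can occur under the three standard conditions, and that its worst-case relative risk is exactly $(1+1/t_0)^{t_0}$. The upper bound needs no model for the marker and no restriction on confounding. Theorem~\ref{thm:theta} shows how strong an effect on the marker must be to exclude harm. Theorems~\ref{thm:set} and~\ref{thm:test} give a necessary and sufficient condition for a marker-only trial to establish benefit when the hazard is known, together with a test that attains it. Proofs are in the Appendix.

\section{Definitions and Sharp Bounds}

\subsection{Setting and Definitions}

We use the discrete-time framework of \citet{agniel2024}. Let $g=1$ denote treatment and $g=0$ control. Let $T\supg\in\{1,\dots,t+1\}$ be the potential event time, where $t+1$ means no event by time $t$. The marker $S_k\supg\in\mathbb{R}^d$ is measured just after time $k$, for $k=1,\dots,t_0$, where $1\le t_0<t$. Larger values are worse. With a vector $X$ of baseline covariates, the history is $H_k\supg=(X,S_1\supg,\dots,S\supg_{k\wedge t_0})$, and $H\supg=H_{t_0}\supg$ is the whole trajectory. The risks and the treatment effect are
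$$F_g=\P(T\supg\le t),\qquad \Delta=F_0-F_1 .$$
The hazards given the marker history are
$$\lambda_{gk}(h)=\P(T\supg=k\mid T\supg\ge k,\ H\supg_{k-1}=h),\qquad k=1,\dots,t .$$
We fix versions defined for all $h$, and write $a_k=\lambda_{1k}(H\supA_{k-1})$ and $b_k=\lambda_{0k}(H\supB_{k-1})$. The hazards are identified under ignorable treatment, independent censoring and positivity. Our results concern the underlying distributions, so censoring plays no further part.

The residual treatment effect $\Delta_S$ integrates $\prod_k(1-\lambda_{1k})-\prod_k(1-\lambda_{0k})$ over a reference distribution of trajectories, and the PTE is $1-\Delta_S/\Delta$. We call the marker a \emph{perfect surrogate} if $\lambda_{1k}=\lambda_{0k}$ for all $k$. This is Prentice's hazard criterion, and when $\Delta\ne0$ it gives a PTE of one for every reference distribution. The three standard conditions against the paradox take the following form.

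\begin{assumption}[No adverse residual effect]\label{a:res}
There are functions $\lambda_k$ with $\lambda_{1k}\le\lambda_k\le\lambda_{0k}$ for $k=1,\dots,t$.
\end{assumption}
\begin{assumption}[Monotone hazard]\label{a:mono}
Each $\lambda_k$ is nondecreasing in every marker value.
\end{assumption}
\begin{assumption}[Favorable effect on the marker]\label{a:marker}
The distributions of $(H\supA,T\supA)$ and $(H\supB,T\supB)$ can be coupled, with a common $X$, so that $S_k\supA\le S_k\supB$ whenever $T\supA\wedge T\supB>k$.
\end{assumption}

Assumption~\ref{a:marker} holds if treatment worsens the marker in no individual. By the coupling theorem of \citet{strassen1965}, it also holds if, given $X$, the trajectory is stochastically smaller under treatment. It does not involve marker values after the event, so the event may be death.

Define the \emph{predicted risk} of a trajectory $h$ as
$$\xi(h)=1-\prod_{k=1}^t\{1-\lambda_k(h_{k-1})\}.$$
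Our bounds improve when predicted risks are not too large.

\begin{assumption}[Risk ceiling]\label{a:cap}
For some $\rho\in(0,1]$, $\prod_{k\le T\supA\wedge t}(1-a_k)\ge1-\rho$ almost surely.
\end{assumption}
This always holds with $\rho=1$. Under Assumption~\ref{a:res}, it holds whenever $\xi\le\rho$.

\subsection{A simplified case with no early events}

Suppose that no event occurs by time $t_0$ in either arm. Then Assumptions~\ref{a:res}--\ref{a:marker} give
$$F_1\le\E\{\xi(H\supA)\}\le\E\{\xi(H\supB)\}\le F_0 .$$
This is the standard protection. For a perfect surrogate, $F_g=\E\{\xi(H\supg)\}$, so the distribution of the marker determines the risk.

\subsection{A simplified case with one visit}\label{sec:one}

Now let $t_0=1$ and $t=2$, with a binary marker. In both arms, let $\lambda_1=0.1$ and $\lambda_2(s)=0.8s$. Suppose that treatment lowers $\P(S_1=1)$ from $0.20$ to $0.18$. The hazard $\lambda_1$ fixes how many people have an early event, but not who they are. Under control, let all early events occur among those with $S_1=1$. Under treatment, let them all occur among those with $S_1=0$. Then
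$$F_0=0.1+0.8\times0.10=0.18,\qquad F_1=0.1+0.8\times0.18=0.244 .$$
The surrogate is perfect and Assumptions~\ref{a:res}--\ref{a:marker} hold, yet treatment raises risk by more than a third. With many visits, this selection can act at every step, and its effects compound.

\subsection{General setting with many timepoints}\label{sec:general}

Our main result gives the exact limit of this compounding. For a marker with finitely many values, we say that \emph{positivity} holds if, at each time, the same histories occur among those at risk in the two arms.

\begin{theorem}\label{thm:main}
Let $c=(1+\rho/t_0)^{t_0}$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:res}--\ref{a:cap},
\begin{equation}\label{eq:main}
F_1-F_0\le(c-1)\,\P(T\supB\le t_0),\qquad\text{and hence}\qquad F_1\le c\,F_0 .
\end{equation}
In particular, Assumptions~\ref{a:res}--\ref{a:marker} alone give $F_1\le(1+1/t_0)^{t_0}F_0\le eF_0$.
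\item[(ii)] For all $t>t_0\ge1$, $\rho\in(0,1]$ and $c'<c$, there is a model satisfying Assumptions~\ref{a:res}--\ref{a:cap} with $F_1>c'F_0$. In this model the marker is a binary perfect surrogate, the hazard depends only on its latest value, and positivity holds. Treatment worsens the marker in no individual and strictly lowers $\P(S_k=1)$ at every visit.
\end{enumerate}
\end{theorem}

When there are no early events, the right side of the first inequality in \eqref{eq:main} is zero, and we recover the standard protection. The proof, in Appendix~\ref{app:main}, bounds a truncated inverse survival weight from below using the treated arm and from above using the control arm.

The same constant governs false validation. Call a marker \emph{inert} if $S_k\supA=S_k\supB$ for every individual and visit. Call it a \emph{complete mediator} if $T\supg$ is obtained from $H\supg$ and independent noise by a rule that does not depend on $g$.

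\begin{corollary}\label{cor:inert}
Let $c=(1+1/t_0)^{t_0}$. If a perfect surrogate is inert, then $F_0/c\le F_1\le cF_0$. Conversely, every pair $F_0,F_1\in(0,1)$ with $1/c<F_1/F_0<c$ arises from an inert perfect surrogate satisfying positivity. The resulting distributions of the data up to the event, $(T\supg,H\supg_{T\supg-1})$ for $g=0,1$, also arise from a complete mediator.
\end{corollary}

Thus a marker that treatment never changes can have a PTE of one. Redefining the PTE cannot repair this. No function of the distribution of the data up to the event can equal zero for all inert markers and one for all complete mediators, even when $\Delta\ne0$. There is no conflict with \citet{prentice1989}, whose null hypothesis concerns the marker among those still at risk.

Assumption~\ref{a:marker} restricts only the direction of the effect on the marker. To account for its size, suppose that the two arms can be coupled so that, for some $\theta>0$,
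\begin{equation}\label{eq:theta}
1-a_k\ge(1-b_k)^\theta\quad\text{whenever } T\supA\wedge T\supB\ge k,\qquad k=1,\dots,t .
\end{equation}
On the proportional hazards scale, each individual's predicted hazard under treatment is then at most $\theta$ times that under control. Values $\theta>1$ allow a bounded adverse residual effect.

\begin{theorem}\label{thm:theta}
Under \eqref{eq:theta} and Assumption~\ref{a:cap}, $F_1\le c(\theta,\rho)F_0$, where
$$c(\theta,\rho)=\theta\left\{1+\frac{(1-\theta)\rho}{\theta}\right\}^{1/(1-\theta)}\quad(\theta\ne1),\qquad c(1,\rho)=e^\rho .$$
If $t_0$ and $t$ are unrestricted, this constant cannot be lowered, even for perfect surrogates with monotone hazards. Consequently, for $\theta<1$, these two conditions exclude harm for all visit schedules if and only if
\begin{equation}\label{eq:threshold}
\rho\le\frac{\theta^\theta-\theta}{1-\theta}.
\end{equation}
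\end{theorem}

For $\theta$ near one, the right side of \eqref{eq:threshold} is about $1-\theta$. Roughly, then, the relative reduction in predicted hazard must exceed the largest predicted risk. When $\rho=1$, no $\theta>0$ is small enough.

These bounds rely on comparing hazards given the entire history, as \citet{agniel2024} do. Many analyses adjust only for the latest marker value, and that weaker comparison gives no bound uniform in $t_0$.

\begin{prop}\label{prop:current}
For each $t_0$ and $t=t_0+1$, there is an inert binary marker for which $F_1\ge\{1+(t_0/2)^{1/2}\}F_0>0$, although the hazards given only the latest marker value have a common nondecreasing version in the two arms.
\end{prop}

\section{Identification and Inference in a Marker-Only Trial}

\subsection{Identification}

We now consider a future randomized trial in which the marker replaces the outcome. The trajectory is recorded for everyone, as is possible for a nonfatal outcome, but event status is never ascertained. The trial identifies the distribution $\nu_g$ of $H\supg$. We take the functions $\lambda_k$ as known from earlier work, and throughout this section we assume that $\xi\le\rho<1$. Assumptions~\ref{a:mono} and~\ref{a:marker} are not needed.

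Let $Z_0=1$ and $Z_k=\prod_{j\le k}\{1-\lambda_j(H_{j-1})\}^{-1}$. For a distribution $\nu$ of $H$, a function $\zeta=\zeta(H)\in[0,1]$ and a level $y\in[0,1]$, define
$$Q_{t_0}(y)=Z_{t_0}I\{\zeta>y\},\qquad Q_k(y)=\min\big[Z_k,\ \E_\nu\{Q_{k+1}(y)\mid H_k\}\big],\quad k=t_0-1,\dots,0,$$
and
$$\Psi_\nu(\zeta)=\int_0^1\E_\nu\{Q_0(y)\}\,dy .$$
This is the recursion for an optimal stopping problem in which stopping at visit $k$ costs $Z_k$, and stopping is compulsory on every trajectory with $\zeta>y$.

\begin{theorem}\label{thm:set}
Suppose that $\xi\le\rho<1$, and consider all distributions of $(H,T)$ with $H\sim\nu$ and hazards $\lambda_k$.
\begin{enumerate}
\item[(i)] The possible values of $\P(T\le t)$ form exactly the interval $[\,1-\Psi_\nu(1-\xi),\ \Psi_\nu(\xi)\,]$.
\item[(ii)] The upper bound remains valid if the hazards are at most $\lambda_k$, and the lower bound remains valid if they are at least $\lambda_k$.
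\item[(iii)] The interval is a single point if and only if, for $k=1,\dots,t_0$, we have $\E_\nu(\xi\mid H_k)=\E_\nu(\xi\mid H_{k-1})$ almost surely on $\{Z_k>1\}$.
\end{enumerate}
\end{theorem}

By part (iii), a perfect surrogate determines the risk only when no measurement taken after events become possible changes the expected predicted risk. By parts (i) and (ii), the sharp lower bound on the treatment effect under Assumption~\ref{a:res} is
$$\Delta_L=1-\Psi_{\nu_0}(1-\xi)-\Psi_{\nu_1}(\xi),$$
and a perfect surrogate attains it. \emph{The marker distributions therefore establish benefit if and only if $\Delta_L>0$.}

For $t_0=1$, the interval reduces to a trimming bound of the kind studied by \citet{horowitz1995} and \citet{zhang2003}. With the hazards of Section~\ref{sec:one} and $q=\P(S_1=1)\in[0.1,0.9]$, it is $[0.02+0.8q,\ 0.10+0.8q]$. In that range, treatment must lower $q$ by more than $0.1$ to establish benefit.

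\subsection{Inference}

Inference can avoid the nested conditional expectations in $\Psi_\nu$. Take any functions $f=(f_0,\dots,f_{t_0-1})$ with $f_k=f_k(H_k)\in[0,1]$, and put $f_{t_0}=\zeta$. Let $\eta_{-1}=0$ and $\eta_k=\max_{j\le k}f_j$, and define the endpoint
$$U_f(\zeta)=\sum_{k=0}^{t_0}Z_k(\eta_k-\eta_{k-1})\ \in\ [0,(1-\rho)^{-1}].$$
One may view $\eta_k$ as a running forecast of $\zeta$ whose upward revisions cost $Z_k$ per unit. Appendix~\ref{app:set} shows that
\begin{equation}\label{eq:dual}
\Psi_\nu(\zeta)=\inf_f\ \E_\nu\{U_f(\zeta)\}.
\end{equation}
A poor choice of $f$ thus costs power but not validity. This use of duality follows an idea of \citet{ji2023}.

Suppose that arm $g$ provides $n_g$ independent trajectories, and let $\zeta_1=\xi$ and $\zeta_0=1-\xi$. List as $f^{1},f^{2},\dots$ all $f$ whose components are rational-valued step functions built from finitely many boxes with rational corners. Let $\bar U_{gj}$ be the sample mean of $U_{f^j}(\zeta_g)$ in arm $g$. For $\alpha\in(0,1)$, set
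$$\widehat\Psi_g=\inf_{j\ge1}\left[\bar U_{gj}+\frac1{1-\rho}\sqrt{\frac{\log\{2j(j+1)/\alpha\}}{2n_g}}\ \right],\qquad \widehat\Delta_L=1-\widehat\Psi_0-\widehat\Psi_1 .$$

\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{a:res} holds with known $\lambda_k$, and that $\xi\le\rho<1$.
\begin{enumerate}
\item[(i)] For all sample sizes, $\P(\widehat\Delta_L\le\Delta)\ge1-\alpha$.
\item[(ii)] As $n_0,n_1\to\infty$, $\widehat\Delta_L\to\Delta_L$ in probability. Hence the test that rejects $\Delta\le0$ when $\widehat\Delta_L>0$ has power tending to one whenever $\Delta_L>0$.
\item[(iii)] If $\Delta_L\le0$, then every marker-only test of $\Delta\le0$ that has level $\alpha$ under Assumption~\ref{a:res} rejects with probability at most $\alpha$, for all sample sizes.
\end{enumerate}
\end{theorem}

The enumeration serves to prove consistency without smoothness conditions. In practice, one could fit $f$ by any method on part of the sample and form a confidence bound for $\E\{U_f(\zeta_g)\}$ on the rest.

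\section{Example: Diabetes Prevention Program}

Table~\ref{tab} evaluates the constants of Section~\ref{sec:general}. In the Diabetes Prevention Program, \citet{agniel2024} studied fasting glucose over six semiannual follow-up visits, and their two estimates of the PTE were $0.605$ and $0.766$. Theorem~\ref{thm:main} describes the best that a marker on this schedule could offer. Even with perfect surrogacy and a monotone hazard, a favorable effect on the marker would by itself bound the relative risk only by about $2.52$. If no trajectory had a predicted risk above one half, the bound would be about $1.62$.

The reported three-year incidence of diabetes was $28.9\%$ with placebo and $14.4\%$ with lifestyle intervention \citep{dpp2002}. Five semiannual visits precede that time, and the ratio $2.01$ is below $(1+1/5)^5\approx2.49$. By Corollary~\ref{cor:inert}, even this large effect could be completely explained by an inert marker. We do not suggest that glucose is inert. The point is that these two risks and a PTE of one would not show otherwise.

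\begin{table}[ht]
\caption{Left: worst-case relative risk $(1+\rho/t_0)^{t_0}$. Right: largest ceiling $\rho$ at which a predicted hazard ratio $\theta$ excludes harm, from \eqref{eq:threshold}, rounded down.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & $t_0=1$ & $t_0=2$ & $t_0=6$ & $t_0\to\infty$\\ \hline
$\rho=0.25$ & 1.25 & 1.27 & 1.28 & 1.28\\
$\rho=0.5$ & 1.50 & 1.56 & 1.62 & 1.65\\
$\rho=1$ & 2.00 & 2.25 & 2.52 & 2.72\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|}\hline
$\theta$ & $\rho$\\ \hline
0.9 & 0.09\\
0.8 & 0.18\\
0.5 & 0.41\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

We have shown that the standard conditions against the surrogate paradox give only a multiplicative guarantee for a longitudinal marker, and we have found the multiplier exactly. The loss arises because the hazard describes those still at risk, while the effect on the marker refers to the same individuals under both treatments. It matters when that effect is established without reference to event status, as in a marker-only trial or a pharmacological argument. It disappears if the future trial records events through $t_0$, since the known hazards of a perfect surrogate then identify the risk. Using a longitudinal surrogate to shorten follow-up is therefore safer than using it to avoid ascertaining the outcome.

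The constants describe worst cases. The extremal models require treatment to change who has the event in a way that the marker history does not reveal, and how close real treatments come to them is an empirical question. We have also treated the hazards as known and transportable. By Theorem~\ref{thm:set}(ii), an upper confidence band can be used for the treated arm and a lower band for the control arm. We have not studied efficient estimation of $\Delta_L$ when the hazards are estimated.

\begin{thebibliography}{99}\small
\bibitem[Agniel and Parast(2024)]{agniel2024} Agniel, D. and Parast, L. (2024). Robust evaluation of longitudinal surrogate markers with censored data. arXiv:2402.16969.
\bibitem[Chen et al.(2007)]{chen2007} Chen, H., Geng, Z. and Jia, J. (2007). Criteria for surrogate end points. \emph{J. R. Stat. Soc. B} 69, 919--932.
\bibitem[Didelez(2019)]{didelez2019} Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Anal.} 25, 593--610.
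\bibitem[dos Santos and Parast(2026)]{santos2026} dos Santos, S. V., Jr. and Parast, L. (2026). A causal framework for evaluating jointly longitudinal outcomes and surrogate markers: a state-space approach. arXiv:2604.12882.
\bibitem[DPP Research Group(2002)]{dpp2002} Diabetes Prevention Program Research Group (2002). Reduction in the incidence of type 2 diabetes with lifestyle intervention or metformin. \emph{N. Engl. J. Med.} 346, 393--403.
\bibitem[Freedman et al.(1992)]{freedman1992} Freedman, L. S., Graubard, B. I. and Schatzkin, A. (1992). Statistical validation of intermediate endpoints for chronic diseases. \emph{Stat. Med.} 11, 167--178.
\bibitem[Hern\'an(2010)]{hernan2010} Hern\'an, M. A. (2010). The hazards of hazard ratios. \emph{Epidemiology} 21, 13--15.
\bibitem[Hitczenko(1988)]{hitczenko1988} Hitczenko, P. (1988). Comparison of moments for tangent sequences of random variables. \emph{Probab. Theory Relat. Fields} 78, 223--230.
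\bibitem[Horowitz and Manski(1995)]{horowitz1995} Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.
\bibitem[Jeanblanc and Song(2011)]{jeanblanc2011} Jeanblanc, M. and Song, S. (2011). Random times with given survival probability and their $\mathbb{F}$-martingale decomposition formula. \emph{Stochastic Process. Appl.} 121, 1389--1410.
\bibitem[Ji et al.(2023)]{ji2023} Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem[Kalbfleisch and Prentice(2002)]{kalbfleisch2002} Kalbfleisch, J. D. and Prentice, R. L. (2002). \emph{The Statistical Analysis of Failure Time Data}, 2nd ed. Wiley.
\bibitem[Liu et al.(2026)]{liu2026} Liu, M., Jiang, T., Zhan, K., Zhang, Z. and Wang, X. (2026). A distributionally robust framework for safe and generalizable utilization of surrogate markers. arXiv:2611.18970.
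\bibitem[Parast et al.(2017)]{parast2017} Parast, L., Cai, T. and Tian, L. (2017). Evaluating surrogate marker information using censored data. \emph{Stat. Med.} 36, 1767--1782.
\bibitem[Prentice(1989)]{prentice1989} Prentice, R. L. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. \emph{Stat. Med.} 8, 431--440.
\bibitem[Robins(1986)]{robins1986} Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.
\bibitem[Sion(1958)]{sion1958} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem[Strassen(1965)]{strassen1965} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\bibitem[VanderWeele(2013)]{vanderweele2013} VanderWeele, T. J. (2013). Surrogate measures and consistent surrogates. \emph{Biometrics} 69, 561--565.
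\bibitem[Wang and Taylor(2002)]{wang2002} Wang, Y. and Taylor, J. M. G. (2002). A measure of the proportion of treatment effect explained by a surrogate marker. \emph{Biometrics} 58, 803--812.
\bibitem[Wu et al.(2011)]{wu2011} Wu, Z., He, P. and Geng, Z. (2011). Sufficient conditions for concluding surrogacy based on observed data. \emph{Stat. Med.} 30, 2422--2434.
\bibitem[Yashin and Arjas(1988)]{yashin1988} Yashin, A. and Arjas, E. (1988). A note on random intensities and conditional survival functions. \emph{J. Appl. Probab.} 25, 630--635.
\bibitem[Yin et al.(2020)]{yin2020} Yin, Y., Liu, L., Geng, Z. and Luo, P. (2020). Novel criteria to exclude the surrogate paradox and their optimalities. \emph{Scand. J. Stat.} 47, 84--103.
\bibitem[Zhang and Rubin(2003)]{zhang2003} Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J. Educ. Behav. Stat.} 28, 353--368.
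\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

Throughout the Appendix we write $m=t_0$.

\section{Sharp Bounds: Proofs for Section \ref{sec:general}}\label{app:main}

\subsection{Reduction to deterministic hazards}

We use the following form of the g-formula \citep{robins1986}.

\begin{lemma}\label{lem:g}
Let $(H,T)$ have hazards $\ell_k$. Draw $\widetilde X$ from the distribution of $X$, and successively draw $\widetilde S_k$ from the distribution of $S_k$ given $H_{k-1}=\widetilde H_{k-1}$ and $T>k$. Given all of $\widetilde H$, let $\widetilde T$ have hazards $\ell_k(\widetilde H_{k-1})$. Then $(T,H_{T-1})$ and $(\widetilde T,\widetilde H_{\widetilde T-1})$ have the same distribution. If $\prod_{k\le T\wedge t}\{1-\ell_k(H_{k-1})\}\ge1-\rho$ almost surely, then $\prod_{k\le t}\{1-\ell_k(\widetilde H_{k-1})\}\ge1-\rho$ almost surely.
\end{lemma}

\noindent\emph{Proof.} By induction on $k=1,\dots,t+1$, for every measurable set $B$,
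\begin{equation}\label{eq:g}
\P(T\ge k,\ H_{k-1}\in B)=\E\Big[I\{\widetilde H_{k-1}\in B\}\prod_{j<k}\{1-\ell_j(\widetilde H_{j-1})\}\Big].
\end{equation}
Weighting both measures by $\ell_k$, for $k\le t$, gives the first claim. The second is trivial for $\rho=1$. For $\rho<1$, suppose that the product in \eqref{eq:g} is almost surely at least $1-\rho$. Then any set of histories that is null on $\{T\ge k\}$ is also null for $\widetilde H_{k-1}$. Hence the product over $j\le k$ is almost surely at least $1-\rho$, and the claim follows by induction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(i)}

Work under the coupling of Assumption~\ref{a:marker}. Let $a_*=1-\prod_{k>m}(1-a_k)$ and $b_*=1-\prod_{k>m}(1-b_k)$. We use Assumptions~\ref{a:res}--\ref{a:marker} only through their consequences
\begin{equation}\label{eq:order}
a_k\le b_k\ \text{ on }\{T\supA\wedge T\supB\ge k\},\qquad a_*\le b_*\ \text{ on }\{T\supA\wedge T\supB>m\}.
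\end{equation}
Put $W_1=1$ and $W_k=\prod_{j=2}^k(1-a_j)^{-1}\in[1,\infty]$, and define
$$C=W_{T\supA\wedge m}+a_*I\{T\supA>m\}.$$

\paragraph{The treated arm.} We claim that
\begin{equation}\label{eq:treated}
\P(2\le T\supA\le t)\le\E(C\wedge c)-1 .
\end{equation}
Write $T=T\supA$. Since $C$ is a function of $(T,H\supA_{T-1})$, Lemma~\ref{lem:g} lets us condition on $\widetilde H$. We may therefore assume that the $a_k$ are constants with $\prod_k(1-a_k)\ge1-\rho$. On $\{T=1\}$ we have $C=1$, so there is nothing to prove if $a_1=1$. Otherwise, let
$$M=\E(C\wedge c\mid T\ge2),\qquad \pi=\P(T\le t\mid T\ge2)\le\rho .$$
It suffices to show that $M\ge1+\pi$. Let $o_k=a_k/(1-a_k)$. For $2\le k\le m$ with $W_k<\infty$, we have $W_k\,\P(T=k\mid T\ge2)=o_k$.

First suppose that $W_m+a_*\le c$. Then
$$M=\sum_{k=2}^m o_k+1+a_*/W_m\ \ge\ 1+\pi,$$
because $o_k\ge\P(T=k\mid T\ge2)$ and $a_*/W_m=\P(m<T\le t\mid T\ge2)$.

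Now suppose that $W_m+a_*>c$, and let $j$ be the largest index in $\{1,\dots,m\}$ with $W_j\le c$. Then $C>c$ exactly when $T>j$, so
$$M=\sum_{k=2}^j o_k+c/W_j .$$
Consider the $m$ numbers consisting of $1+o_2,\dots,1+o_j$, the number $c/W_j$, and $m-j$ ones. Their product is $c$ and their sum is $M+m-1$. The arithmetic--geometric mean inequality gives $M+m-1\ge mc^{1/m}=m+\rho$. Thus $M\ge1+\rho\ge1+\pi$, which proves \eqref{eq:treated}.

\paragraph{The control arm.} Let $A=\{T\supB>m\}$ and $V=\prod_{k=2}^m(1-b_k)^{-1}$, which is almost surely finite on $A$. With the convention $0/0=0$,
\begin{equation}\label{eq:super}
\E\left[\frac{I\{T\supB>k\}}{1-b_k}\ \Big|\ T\supB\ge k,\ H\supB_{k-1}\right]\le1 .
\end{equation}
Applying this for $k=m,\dots,2$ gives $\E(VI_A)\le\P(T\supB\ge2)$. Also, $\E(b_*I_A)=\P(m<T\supB\le t)$. Therefore
$$\E\{(V+b_*-1)I_A\}\le\P(2\le T\supB\le t).$$

\paragraph{Combining the arms.} By \eqref{eq:order}, $C\le V+b_*$ on $A$. Outside $A$ we use $C\wedge c\le c$. Hence
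$$\E(C\wedge c)-1\le\P(2\le T\supB\le t)+(c-1)\,\P(T\supB\le m).$$
Finally, $\P(T\supA=1)=\E(a_1)\le\E(b_1)=\P(T\supB=1)$. Adding this to \eqref{eq:treated} and using the last display gives \eqref{eq:main}. \hfill$\square$

\subsection{The extremal distributions}\label{app:extremal}

Fix $a,b,\kappa\in(0,1)$, $a_1\in[0,1-\kappa]$ and $a_*\in[0,1]$. Define
$$q_k=\kappa(1-a)^{k-1},\qquad r_m=0,\qquad r_k=\frac{a+(1-a)r_{k+1}}{1-b}\quad(k<m),$$
and suppose that $r_1<1$. There are no covariates. Let $D\in\{0,\dots,m\}$ satisfy $\P(D\ge k)=q_k$ for $k\ge1$, and put $S_k=I\{D\ge k\}$. We attach an event time to this marker in two ways.

\paragraph{The distribution $P^+$.} If $D=0$, let $T=1$ with probability $a_1/(1-\kappa)$. If $1\le D<m$, let $T=D+1$. If $D=m$, let $T=m+1$ with probability $a_*$. In all remaining cases there is no event.

Everyone with $S_k=1$ is at risk at time $k+1$, and for $k<m$ a fraction $1-q_{k+1}/q_k=a$ of them then have the event. The hazards are thus $a_1$ at time $1$, $aS_{k-1}$ at times $2\le k\le m$, $a_*S_m$ at time $m+1$, and zero afterwards. The risk is
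$$F^+=a_1+\kappa\{1-(1-a)^{m-1}(1-a_*)\}.$$

\paragraph{The distribution $P^-$.} Only those with $D=m$ have an event, and their event times satisfy $\P(T\le k)=q_k(1-r_k)$ for $k=1,\dots,m$. This is a valid specification, since $q_m(1-r_m)=\P(D=m)$ and the recursion for $r_k$ gives
$$q_{k+1}(1-r_{k+1})-q_k(1-r_k)=b\,q_kr_k\ge0 .$$
The probability of being at risk at time $k+1$ with $S_k=1$ is $q_kr_k$. The hazards are thus $b_1=\kappa(1-r_1)$ at time $1$ and $bS_{k-1}$ at times $2\le k\le m$. Nobody with $S_m=1$ remains at risk. We may therefore take the hazard to be $b_*S_m$ at time $m+1$, for any $b_*\in[0,1]$, and zero afterwards. The risk is
$$F^-=\kappa(1-a)^{m-1}.$$

Having given hazard functions is a linear constraint on the distribution of $(H,T)$, so it is preserved under mixing.

\subsection{Proofs of Theorem \ref{thm:main}(ii) and Corollary \ref{cor:inert}}

Take $a=b=\rho/(m+\rho)$, so that $r_k=(m-k)\rho/m$. Set $a_1=b_1=\kappa\{1-(m-1)\rho/m\}$, and choose $a_*=b_*$ to solve
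\begin{equation}\label{eq:astar}
(1-a_1)(1-a)^{m-1}(1-a_*)=1-\rho .
\end{equation}
This is possible for small $\kappa$, because $(1-a)^{m-1}\ge1-(m-1)a>1-\rho$. Now $P^+$ and $P^-$ have the same marker distribution and the same monotone hazards, with $\xi\le\rho$. As $\kappa\to0$,
$$\frac{F^+}{F^-}=\Big(1+\frac\rho m\Big)^{m-1}\left\{2-\frac{(m-1)\rho}{m}-\frac{1-\rho}{1-a_1}\right\}\longrightarrow\Big(1+\frac\rho m\Big)^m .$$
Let $P^\circ$ have these hazards and a marker that is identically zero. Give the treated arm the distribution $(1-2\epsilon)P^++\epsilon P^-+\epsilon P^\circ$, and the control arm $\epsilon P^++(1-\epsilon)P^-$. The same histories occur among those at risk in both arms. Moreover, $\P(D\supA\ge k)=(1-\epsilon)q_k<q_k$, so we can define the potential outcomes with $D\supA\le D\supB$. Taking $\kappa$ and then $\epsilon$ small proves Theorem~\ref{thm:main}(ii).

For an inert perfect surrogate, $a_k=b_k$ for all $k$. Thus \eqref{eq:order} holds with the arms in either order, and the first claim of the corollary follows from \eqref{eq:main} with $\rho=1$.

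For the converse, take $\rho=1$ in the construction above. Then $a_*=1$, and every $\kappa\in(0,m/(m+1)]$ is allowed. Hence $F^+=\kappa(1+1/m)$ can be any number in $(0,1]$, and $F^-=F^+/c$. Choose $\kappa$ so that $F_0$ and $F_1$ both lie strictly between $F^-$ and $F^+$. Each $F_g$ is then the risk of a mixture of $P^+$ and $P^-$ with positive weights. The two mixtures share their hazards, their at-risk histories and their distribution of $D$. Taking $D\supA=D\supB$ gives an inert perfect surrogate with positivity.

Finally, apply Lemma~\ref{lem:g} to each arm. Let $\widetilde T\supg$ be the first $k$ with $\omega_k\le\lambda_k(\widetilde H\supg_{k-1})$, or $t+1$ if there is none, where the $\omega_k$ are independent uniform variables on $(0,1)$. In this model the marker is a complete mediator, and the data up to the event have the same distribution as before. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:theta}}

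Let $y_*>0$ solve $\int_0^{y_*}\theta e^{(1-\theta)y}dy=\rho$. Then $c(\theta,\rho)=\theta e^{y_*}$. Define
$$\Phi(y)=\theta(e^{y\wedge y_*}-1),\qquad \Lambda_k=-\sum_{j\le k}\log(1-a_j),\qquad L=\Lambda_{T\supA\wedge t}/\theta .$$
We first show that $F_1\le\E\{\Phi(L)\}$. By Lemma~\ref{lem:g}, we may take the $a_k$ to be constants with $1-e^{-\Lambda_t}\le\rho$. Generate $T\supA$ as the first $k$ with $\Lambda_k\ge E$, where $E$ is standard exponential. Then $L\ge(E\wedge\Lambda_t)/\theta$, and so
$$\E\{\Phi(L)\}\ge\int_0^{y_*\wedge(\Lambda_t/\theta)}\theta e^ye^{-\theta y}\,dy\ge\min(\rho,\ 1-e^{-\Lambda_t})=1-e^{-\Lambda_t},$$
as required.

Now return to the coupling. On $\{T\supB>t\}$, condition \eqref{eq:theta} gives $e^L\le\prod_{k\le t}(1-b_k)^{-1}$. Applying \eqref{eq:super} for $k=t,\dots,1$ shows that $\E[e^LI\{T\supB>t\}]\le1$. Hence
$$\E\{\Phi(L)\}\le\theta\{1-\P(T\supB>t)\}+\theta(e^{y_*}-1)F_0=c(\theta,\rho)F_0 .$$

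For sharpness, it is enough to treat $\rho<1$, since $c(\theta,\rho)$ is continuous at $\rho=1$. In Appendix~\ref{app:extremal}, take $\delta=y_*/(m-1)$, $1-b=e^{-\delta}$ and $1-a=e^{-\theta\delta}$. As $m\to\infty$,
$$r_1=e^\delta(1-e^{-\theta\delta})\sum_{j=0}^{m-2}e^{(1-\theta)\delta j}\longrightarrow\rho,$$
so $r_1<1$ for large $m$. Set $1-a_1=(1-b_1)^\theta$ and choose $a_*$ by \eqref{eq:astar}. This is possible for small $\kappa$, because $\rho>\int_0^{y_*}\theta e^{-\theta y}dy=1-(1-a)^{m-1}$. Set $1-b_*=(1-a_*)^{1/\theta}$. Give the treated arm the distribution $P^+$ and the control arm $P^-$, with a common $D$. Then \eqref{eq:theta} and Assumption~\ref{a:cap} hold. Letting $\kappa\to0$ and then $m\to\infty$,
$$F^+/F^-\longrightarrow e^{\theta y_*}\{\theta(1-\rho)+\rho\}=e^{\theta y_*}\,\theta e^{(1-\theta)y_*}=c(\theta,\rho).$$

To make the surrogate perfect, add an initial timepoint with no events, and in each arm redefine the marker at each visit to be the value of the hazard at the next time. The hazard then equals the latest marker value in both arms, and the risks are unchanged. Positivity is not claimed for these models.

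Finally, for $\theta<1$, the inequality $c(\theta,\rho)\le1$ is equivalent to $\theta+(1-\theta)\rho\le\theta^\theta$, which is \eqref{eq:threshold}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:current}}

For small $\kappa>0$ and $k=1,\dots,m$, let $D_k=\kappa\sqrt k$, $d_k=\kappa(\sqrt k-\sqrt{k-1})$ and $w_k=(d_kD_k)^{1/2}\ge\kappa/\sqrt2$. A fraction $d_k$ of the population has type $A_k$, with $T\supB=k$ and $T\supA=m+1$. A fraction $w_k$ has type $B_k$, with $T\supA=k$ and no event under control. Nobody else has an event. For $2\le k\le m$, let $S_{k-1}=1$ exactly for types $A_1,\dots,A_k$ and $B_k$. Let $S_m=1$ exactly for types $A_1,\dots,A_m$.

At time $1$, both hazards equal $d_1=w_1$. At later times, nobody whose latest marker value is zero has an event. For $2\le k\le m$, the hazard given $S_{k-1}=1$ is $w_k/(D_k+w_k)$ under treatment and $d_k/(d_k+w_k)$ under control. These are equal because $w_k^2=d_kD_k$. At time $m+1$, no control with $S_m=1$ is at risk, so $S_m$ is a common version of the hazard. Lastly, $F_0=\kappa\sqrt m$ and $F_1=F_0+\sum_kw_k\ge F_0+\kappa m/\sqrt2$. \hfill$\square$

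\section{Identification and Inference: Proofs for Section 3}\label{app:set}

\subsection{Proof of Theorem \ref{thm:set} and equation \eqref{eq:dual}}

Expectations of functions of $H$ are taken under $\nu$. Note that $Z_k$ is a function of $H_{k-1}$, is nondecreasing in $k$, and is at most $(1-\rho)^{-1}$. Let $\mathcal N$ be the set of functions $N=N(H)\ge0$ such that $N_k=\E(N\mid H_k)\le Z_k$ for $k=0,\dots,m$. Let $\mathcal N_1$ be the subset with $N_0=1$. Both sets are convex and weakly compact in $L^2(\nu)$, and both contain $N=1$.

\paragraph{Step 1: the possible risks are $\{\E(N\xi):N\in\mathcal N_1\}$.} Given $(H,T)$ with hazards $\lambda_k$, let $p_k=\P(T>k\mid H_k)$. Then
\begin{equation}\label{eq:p}
p_0=1,\qquad 0\le p_k\le1,\qquad \E(p_k\mid H_{k-1})=(1-\lambda_k)p_{k-1}.
\end{equation}
So $Z_kp_k$ is a martingale, $N=Z_mp_m$ belongs to $\mathcal N_1$, and $\P(T>t)=\E\{N(1-\xi)\}$.

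Conversely, given $N\in\mathcal N_1$, the variables $p_k=N_k/Z_k$ satisfy \eqref{eq:p}. We construct a matching event time; see \citet{jeanblanc2011} for such constructions in continuous time. Put $J_k=(1-p_k)/\E(1-p_k\mid H_{k-1})$, with $J_k=1$ when the denominator vanishes. The denominator equals $1-p_{k-1}+\lambda_kp_{k-1}$, so by induction
$$\sum_{j=1}^k\lambda_jp_{j-1}\prod_{i=j}^kJ_i=1-p_k .$$
Define $\P(T=j\mid H)=\lambda_jp_{j-1}\prod_{i=j}^mJ_i$ for $j\le m$. Distribute the remaining probability $p_m$ according to $\lambda_{m+1},\dots,\lambda_t$. Since $\E(J_i\mid H_{i-1})=1$, we get $\P(T>k\mid H_k)=p_k$ and $\P(T=k\mid H_{k-1})=\lambda_kp_{k-1}$ for $k\le m$. Thus $T$ has hazards $\lambda_k$ and risk $\E(N\xi)$.

\paragraph{Step 2: every $N\in\mathcal N$ lies below some $N'\in\mathcal N_1$.} Put $N_0'=1$ and, with $0/0=0$,
$$N'_k=Z_k-\frac{Z_k-N'_{k-1}}{Z_k-N_{k-1}}\,(Z_k-N_k).$$
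By induction, the ratio lies in $[0,1]$, $N_k\le N_k'\le Z_k$, and $\E(N_k'\mid H_{k-1})=N'_{k-1}$. Take $N'=N_m'$. It follows that, for $\zeta\in[0,1]$, the maximum $v(\zeta)=\max_{N\in\mathcal N}\E(N\zeta)$ is attained in $\mathcal N_1$.

\paragraph{Step 3: $v(\zeta)=\Psi_\nu(\zeta)=\inf_f\E\{U_f(\zeta)\}$.} For $N\in\mathcal N$, backward induction gives $\E(NI\{\zeta>y\}\mid H_k)\le Q_k(y)$. Taking $k=0$ and integrating over $y$ gives $v(\zeta)\le\Psi_\nu(\zeta)$.

For any $f$, backward induction also gives
$$Q_k(y)I\{\eta_{k-1}\le y\}\le\E\Big[\sum_{j=k}^mZ_jI\{\eta_{j-1}\le y<\eta_j\}\ \Big|\ H_k\Big].$$
For $k=m$ this uses $\eta_m\ge\zeta$. For $k<m$ it uses $Q_k\le Z_k$ when $\eta_k>y$, and $Q_k\le\E(Q_{k+1}\mid H_k)$ otherwise. Taking $k=0$ and integrating gives $\Psi_\nu(\zeta)\le\E\{U_f(\zeta)\}$.

It remains to show that $\inf_f\E\{U_f(\zeta)\}\le v(\zeta)$. Let $u=(u_0,\dots,u_{m-1})$ range over bounded nonnegative functions $u_k(H_k)$. Then
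\begin{align*}
v(\zeta)&=\max_{0\le N\le Z_m}\ \inf_u\ \E\Big\{N\zeta+\sum_{k<m}u_k(Z_k-N)\Big\}\\
&=\inf_u\ \E\Big\{\sum_{k<m}u_kZ_k+Z_m\Big(\zeta-\sum_{k<m}u_k\Big)_+\Big\}.
\end{align*}
The first equality holds because the infimum is $\E(N\zeta)$ for $N\in\mathcal N$ and $-\infty$ otherwise. The second follows from the minimax theorem of \citet{sion1958}. That theorem allows the maximum and infimum to be exchanged for a function that is affine and continuous in each argument, on two convex sets of which one is compact. Here $\{0\le N\le Z_m\}$ is weakly compact in $L^2(\nu)$. Given $u$, take $f_k=\min(1,u_0+\dots+u_k)$. Then $U_f(\zeta)$ is at most the last integrand, as required. This proves \eqref{eq:dual}.

By Steps 1--3, the possible risks form a convex set with maximum $\Psi_\nu(\xi)$ and minimum $1-\Psi_\nu(1-\xi)$. This proves (i).

\paragraph{Step 4: proof of (ii).} Let $(H,T)$ have hazards $\ell_k$, and again put $p_k=\P(T>k\mid H_k)$. If $\ell_k\ge\lambda_k$, then $Z_kp_k$ is a supermartingale, so $N=Z_mp_m\in\mathcal N$. Hence $\P(T>t)\le\E\{N(1-\xi)\}\le\Psi_\nu(1-\xi)$.

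If $\ell_k\le\lambda_k$, let $T'$ be independent of $T$ given $H$, with $\P(T'>k\mid H)=\prod_{j\le k}(1-\lambda_j)/(1-\ell_j)$. This product is a function of $H_{k-1}$, so $T\wedge T'$ has hazards $\lambda_k$. Hence $\P(T\le t)\le\P(T\wedge T'\le t)\le\Psi_\nu(\xi)$.

\paragraph{Step 5: proof of (iii).} Let $d_k=\E(\xi\mid H_k)-\E(\xi\mid H_{k-1})$. For $N\in\mathcal N_1$,
$$\E(N\xi)=\E(\xi)+\sum_{k=1}^m\E\{(N_k-N_{k-1})d_k\}.$$
On $\{Z_k=1\}$ we have $N_0=\dots=N_k=1$, since each $N_j$ in turn is at most one and has conditional mean one. So if each $d_k$ vanishes on $\{Z_k>1\}$, every possible risk equals $\E(\xi)$.

Otherwise, there are $k$ and $\epsilon\in(0,1)$ with $\E(d_k^2I\{Z_k\ge1+\epsilon\})>0$. The function $N=1+\epsilon d_kI\{Z_k\ge1+\epsilon\}$ then belongs to $\mathcal N_1$ and gives a larger risk than $N=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:test}}

Write $\Psi_g=\Psi_{\nu_g}(\zeta_g)$. By \eqref{eq:dual}, $\E(\bar U_{gj})\ge\Psi_g$ for all $j$. Hoeffding's inequality and a union bound give, for every $\epsilon\ge0$,
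\begin{equation}\label{eq:hoeff}
\P(\widehat\Psi_g<\Psi_g-\epsilon)\le\sum_{j\ge1}\frac{\alpha}{2j(j+1)}\,e^{-2n_g(1-\rho)^2\epsilon^2}=\frac\alpha2\,e^{-2n_g(1-\rho)^2\epsilon^2}.
\end{equation}
Taking $\epsilon=0$ shows that $\widehat\Delta_L\le\Delta_L$ with probability at least $1-\alpha$. Theorem~\ref{thm:set}(ii) gives $\Delta_L\le\Delta$, which proves (i).

For every $\nu_g$, the listed step functions are dense in $L^1$ among $[0,1]$-valued functions. The endpoint $U_f$ is uniformly Lipschitz in $(f_0,\dots,f_{m-1})$, so \eqref{eq:dual} gives $\inf_j\E(\bar U_{gj})=\Psi_g$. The law of large numbers, applied to each fixed $j$, gives $\limsup\widehat\Psi_g\le\Psi_g$ almost surely. Together with \eqref{eq:hoeff}, this proves (ii).

By Theorem~\ref{thm:set}(i), there is a model with hazards $\lambda_k$ in both arms, marker distributions $\nu_0$ and $\nu_1$, and treatment effect $\Delta_L$. If $\Delta_L\le0$, this model satisfies the null hypothesis. It produces the same distribution of marker data as the true model, which proves (iii). \hfill$\square$

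\end{document}
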